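# The Exact Time–Data Tradeoff by Blockwise Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how quickly extra samples reduce the cost of a regularized linear inverse problem with Gaussian measurements. Suppose that we have $m=\alpha\delta$ samples of a signal in $\mathbb R^d$, where $\delta$ is the statistical dimension of the descent cone and $\alpha>1$. A smoothing method that cycles through blocks of samples reaches relative error $\epsilon$ at a cost approaching $2\delta d\log(1/\epsilon)/\lambda$, where $\lambda=1-e^{-\alpha\lambda}$. This cost decreases strictly with the sample size, and it is less than half the cost that state evolution gives for approximate message passing. A lower bound for methods built on block matrix–vector products shows that the formula is sharp in the worst case, including its constant.

## 1 Introduction

A large data set takes longer to read, but it may pose an easier optimization problem [1, 2]. Bruer, Tropp, Cevher, and Becker [3, 4] turned this observation into a method: they smooth a convex estimator as much as the sample size allows. They proved that the error after $k$ iterations is $O(1/k)$, with a constant that improves under smoothing. Their evidence that the *total* cost falls is experimental.

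We prove that the total cost falls, and we find the best possible curve. The result rests on the following principle:

> *Give each block of samples its own smoothing term, centered where that block was last used and weighted by the accuracy of that point. Then additional data lowers the total cost at every sample size above the phase transition.*

### 1.1 The regularized linear inverse problem

We observe $b=Ax^\natural$, where $x^\natural\in\mathbb R^d$ is fixed and $A\in\mathbb R^{m\times d}$ has independent standard Gaussian entries, with $m<d$. For a closed proper convex function $f$, the regularized linear inverse problem (RLIP) is

$$\text{minimize}\quad f(x)\quad\text{subject to}\quad Ax=b. \tag{1}$$

Its solution is $x^\natural$ once $m$ passes a threshold $\delta$, which Section 2 defines.

We measure time as in [3]. An iteration that applies an $n\times d$ submatrix of $A$ and its transpose to one vector each has *cost* $nd$. Our main result is that, for $\alpha=m/\delta>1$, the worst-case cost of reaching relative error $\epsilon$ is asymptotically

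$$\mathrm{Cost}^\star:=\frac{2\,\delta d\log(1/\epsilon)}{\lambda(\alpha)},\qquad\text{where }\lambda(\alpha)\in(0,1)\text{ solves }\lambda=1-e^{-\alpha\lambda}. \tag{2}$$

Theorems 3.1 and 3.2 give the finite-sample upper and lower bounds.

Linear convergence by itself is known. Lai and Yin [5] proved it for the smoothed $\ell_1$ problem, and Tondji and Lorenz [6] analyzed a block version. Restart schemes obtain it from sharpness [7, 8]. These results do not identify the optimal dependence on $m$.

The closest finite-sample result for general regularizers is due to Oymak, Recht, and Soltanolkotabi [9]. Given the value $f(x^\natural)$, projected gradient descent contracts the squared error by about $6.85/\alpha$ per iteration, and a tuned step gives a dimension-free rate for $\alpha>4$. Nearer the transition, their iteration count is of order $d(\sqrt m-\sqrt\delta)^{-2}\log(1/\epsilon)$. Our rate is dimension-free for every $\alpha>1$, and we do not need $f(x^\natural)$.

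Approximate message passing (AMP) with the proximal map of $f$ has the better contraction factor $1/\alpha$ in the high-dimensional limit, for a fixed number of iterations [10, 11, 12]; see the discussion in [9]. Li and Wei [13] control polynomially many iterations of noisy sparse regression, up to additive errors. The table compares the AMP cost with (2), in units of $\delta d\log(1/\epsilon)$.

| $\alpha$ | 1.1 | 1.5 | 2 | 4 | 8 |
|---|---|---|---|---|---|
| AMP: $2\alpha/\log\alpha$ | 23.1 | 7.40 | 5.77 | 5.77 | 7.69 |
| This paper: $2/\lambda(\alpha)$ | 11.4 | 3.43 | 2.51 | 2.04 | 2.00 |

The AMP cost rises after $\alpha=e$, whereas (2) continues to fall.

Working with blocks is not a new idea. Manoel et al. [14] accumulate precision-weighted messages over a stream of mini-batches. Rossetti, Nazer, and Reeves [15] found that round-robin row updates make AMP more efficient in a spiked matrix model. To our knowledge, the curve (2), its finite-sample attainment for general convex regularizers, and its optimality are new.

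## 2 The geometry of the tradeoff

This section recalls the phase transition and explains where the rate comes from.

### 2.1 The statistical dimension

Let $\mathcal D$ be the closure of the descent cone $\bigcup_{t>0}\{y:f(x^\natural+ty)\le f(x^\natural)\}$. Its *statistical dimension* is $\delta:=\mathbb E\|\Pi_{\mathcal D}(g)\|^2$, where $g$ is standard Gaussian and $\Pi$ denotes Euclidean projection.

**Fact 2.1** (Phase transition [16, Thm. II]). *The RLIP recovers $x^\natural$ with probability at least $1-\eta$ if $m\ge\delta+\sqrt{8d\log(4/\eta)}$, and with probability at most $\eta$ if $m\le\delta-\sqrt{8d\log(4/\eta)}$.*

We assume that the subdifferential $S:=\partial f(x^\natural)$ is nonempty and that the closed cone it generates is the polar of $\mathcal D$. The second condition holds whenever $x^\natural$ does not minimize $f$ [17, Thm. 23.7]. It also holds for indicator functions. For $\tau>0$, define

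$$w(\tau):=\mathbb E\operatorname{dist}(g,\tau S).$$

**Proposition 2.2** (One scale suffices). *There is a $\tau>0$ with $w(\tau)\le\sqrt\delta+16$.*

Comparisons of this kind appear in [16, 18] under further hypotheses on $f$. Appendix A contains a proof.

### 2.2 A geometric opportunity

Write $\operatorname{prox}_{\beta f}(y):=\arg\min_x\,\beta f(x)+\frac12\|x-y\|^2$. This map is nonexpansive, and it sends every point of $x^\natural+\beta S$ to $x^\natural$. A standard estimate follows; cf. [19].

**Fact 2.3** (Proximal denoising). *For all $y$ and all $\beta>0$, we have $\|\operatorname{prox}_{\beta f}(x^\natural+y)-x^\natural\|\le\operatorname{dist}(y,\beta S)$.*

The next calculation serves only as motivation. Divide the samples into $B$ blocks of size $n=m/B$. Suppose that a block, used at an iterate with error $e_i$, returns $x^\natural$ plus white noise of variance $\|e_i\|^2/n$. Inverse variances add when we average the blocks, and Fact 2.3 converts variance $\sigma^2$ into squared error about $\delta\sigma^2$. Cycling through the blocks should therefore give

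$$\|e_{j+1}\|^{-2}\approx\frac n\delta\left(\|e_j\|^{-2}+\dots+\|e_{j-B+1}\|^{-2}\right). \tag{3}$$

The characteristic equation of this recurrence defines our rate.

**Definition 2.4** (Contraction per pass). *For $\alpha>1$, let $\phi_B(\alpha)\in(0,1)$ be the solution of*

$$\frac1B\sum_{i=1}^B\phi^{i/B}=\frac1\alpha .$$

**Proposition 2.5** (Limit of many blocks). *We have $\phi_1(\alpha)=1/\alpha$ and $\phi_B(\alpha)\ge e^{-\alpha\lambda(\alpha)}$, with convergence to this lower bound as $B\to\infty$. The function $\lambda$ is continuous and strictly increasing, and $\alpha\lambda(\alpha)>2\log\alpha$.*

The last inequality says that (2) is less than half the AMP cost for every $\alpha$.

## 3 A time–data tradeoff via blockwise smoothing

This section describes a method that realizes (3), and it shows that no method built on block products has a better rate.

### 3.1 The smoothing procedure

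The method of [3] adds $\frac\mu2\|x\|^2$ to $f$. This term enlarges the descent cone, so the sample size caps $\mu$. We remove the cap by centering the quadratic at recent iterates, as in continuation methods [20].

Let $A_1,\dots,A_B$ be the blocks of rows. Split $A_a$ into $n_1$ *working* rows $W_a$ and $n_2$ *check* rows $C_a$, with samples $b_a^W$ and $b_a^C$. Iteration $j$ uses block $a(j):=1+(j\bmod B)$. With $I_j:=\{\max(0,j-B+1),\dots,j\}$, the next iterate minimizes the smoothed Lagrangian

$$f(x)+\mu_j\sum_{i\in I_j}\frac{p_i}{P_j}\left[\tfrac12\|x-x_i\|^2-\big\langle z_i,\,W_{a(i)}x-b^W_{a(i)}\big\rangle\right],\qquad P_j:=\sum_{i\in I_j}p_i. \tag{4}$$

The check rows determine the weights $p_i$ and the dual points $z_i$. They replace the Onsager correction of AMP, and their use resembles cross validation [21]. Every $T$ passes, we perturb the iterate and restart. The perturbation limits the dependence between the iterate and $A$, a device familiar from adaptive data analysis [22].

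---

**Algorithm 3.1** Blockwise smoothing for the RLIP

**Input:** $A$, $b$, and parameters $B,\tau,T,n_2,(\sigma_\ell)$

For each epoch $\ell=0,1,2,\dots$:

1. If $\ell=0$, set $x_0\leftarrow0$. Otherwise set $x_0\leftarrow\operatorname{prox}_{\tau\sigma_\ell f}(\widehat x+\sigma_\ell\xi_\ell)$, where $\widehat x$ is the last iterate of the previous epoch and $\xi_\ell$ is a fresh standard Gaussian vector.
2. Reset the matrices $Q_a$ and $Q_a'$ of every block to be empty.
3. For $j=0,\dots,BT-1$, with $a=a(j)$:
   - Set $r\leftarrow b_a^W-W_ax_j$ and $r'\leftarrow b_a^C-C_ax_j$. If $r'=0$, halt.
   - Extend $Q_a$ by $r$ and $Q_a'$ by $r'$ with one Gram–Schmidt step each, skipping a vector that is already in the span.
   - Set $z_j\leftarrow Q_a(Q_a')^Tr'/\sqrt{n_1n_2}$ and $y_j\leftarrow x_j+W_a^Tz_j$.
   - Set $p_j\leftarrow n_1n_2/\|r'\|^2$ and $\mu_j\leftarrow\sqrt{P_j}/\tau$.
   - Set $x_{j+1}\leftarrow\operatorname{prox}_{f/\mu_j}\big(P_j^{-1}\sum_{i\in I_j}p_iy_i\big)$.

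---

### 3.2 Solving the smoothed problems

The final step of the loop minimizes (4). Each iteration has cost $nd$. It also uses one proximal step and $O(Bd+nT)$ further operations.

For $k=\ell BT+j$ with $1\le j\le BT$, let $\widehat x_k$ be the iterate $x_j$ of epoch $\ell$. If the method halts, its final point stands for all later iterates.

**Theorem 3.1** (Convergence of Algorithm 3.1). *Let $B$ divide $m$, let $\gamma\in(0,1]$ and $\tau>0$, and let $R>0$ satisfy $R\ge\|x^\natural\|$. Put $T:=\lceil12\gamma^{-1}\log(120B/\gamma)\rceil$ and $n_2:=\lceil\gamma n/9\rceil$. Suppose that*

$$\Delta\ge\max\left\{w(\tau)^2,\ 9\cdot10^4\,BT/\gamma^3\right\}\qquad\text{and}\qquad m>(1+\gamma)\Delta .$$

*Set*

$$\phi:=\phi_B\!\left(\frac{m}{(1+\gamma)\Delta}\right)\qquad\text{and}\qquad\sigma_\ell:=\frac{\phi^{\ell T/2}R}{2\sqrt\Delta}.$$

*For each $K$, with probability at least $1-(K+BT)\exp(-10^{-6}\gamma^3\Delta/B)$,*

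$$\|\widehat x_k-x^\natural\|^2\le B\,\phi^{k/B}R^2\qquad\text{for all }k\le K .$$

The proof is in Appendix B. When $\delta$ is large, Proposition 2.2 lets us take $\Delta=(\sqrt\delta+16)^2$. The bound involves neither $d$ nor the condition number of $A$, and it covers a number of iterations that is exponential in $\delta$.

### 3.3 The time–data tradeoff

A *block-product method* knows $f$ and $b$. It accesses $A$ through forward products $A_av$ and adjoint products $A_a^Tz$. It may choose the blocks and vectors adaptively and at random, and its other computations are unrestricted. Algorithm 3.1 belongs to this class. So do AMP, projected gradient descent, and the iteration of [3], each with $B=1$.

**Theorem 3.2** (Lower bound). *Let $f$ be the indicator of a subspace $L$ of dimension $\delta<m$, so that $\mathcal D=L$. Draw $x^\natural$ uniformly from the unit sphere of $L$, independently of $A$. Suppose that a block-product method makes at most $k$ forward and $k'$ adjoint products, where $\delta':=\delta-2(k+k')-4>0$. Then its output $\widehat x$ satisfies*

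$$\mathbb P\{\|\widehat x-x^\natural\|\le\epsilon\}\le\frac m{m-\delta}\cdot\frac{\epsilon^2}{\phi_B(m/\delta')^{\,1+k/B}} .$$

The proof is in Appendix C. Earlier lower bounds concern matrix–vector queries for linear systems [23, 24] and first-order methods with a fixed number of iterations [25]. Theorem 3.2 matches the exponent of Theorem 3.1 for every number of blocks. Letting that number grow gives (2).

**Corollary 3.3** (The exact tradeoff). *Let $\delta\to\infty$, $m/\delta\to\alpha\in(1,\infty)$, and $\epsilon\to0$, with $\log\log(1/\epsilon)=o(\delta)$.*

1. *For each $\zeta>0$, there are constants $B$ and $\gamma$, depending only on $\alpha$ and $\zeta$, for which Algorithm 3.1 reaches error $\epsilon R$ at cost at most $(1+\zeta)\,\mathrm{Cost}^\star$, with probability tending to one. It uses $O(\log(1/\epsilon))$ products.*
2. *Consider a block-product method, with any number of equal blocks, that makes $o(\delta)$ products. If it reaches error $\epsilon$ on the instance of Theorem 3.2 with probability bounded away from zero, then its cost $knd$ is at least $(1-o(1))\,\mathrm{Cost}^\star$.*

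The two parts meet whenever $\log(1/\epsilon)=o(\delta)$. As $\alpha\downarrow1$, the cost grows like $\delta d\log(1/\epsilon)/(\alpha-1)$. As $\alpha\to\infty$, it decreases to $2\delta d\log(1/\epsilon)$.

**Remark 3.4** (Scope). These results concern noiseless Gaussian measurements, and they analyze a new iteration instead of the one in [3]. The lower bound is for the worst regularizer of a given statistical dimension, so a particular regularizer may admit a faster method. The numerical constants in Theorem 3.1 are not optimized, and they require $\delta$ to be far larger than in the experiments of [3].

## 4 Example: Sparse vector recovery

### 4.1 The optimization problem

Take $f=\|\cdot\|_{\ell_1}$, and let $x^\natural$ have $s$ nonzero entries, with $0<s<d$. The proximal step is soft thresholding, which takes $O(d)$ operations. The calculation in [16], which is also the case $\mu=0$ of [3, Prop. B.3], gives

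$$w(\tau)^2\le\mathbb E\operatorname{dist}^2(g,\tau S)=s(1+\tau^2)+(d-s)\sqrt{\tfrac2\pi}\int_\tau^\infty(u-\tau)^2e^{-u^2/2}\,du. \tag{5}$$

Substituting $u=\tau+v$ bounds the last term by $de^{-\tau^2/2}$. Hence $\tau=\sqrt{2\log(d/s)}$ gives $w(\tau)^2\le2s\log(ed/s)$.

### 4.2 The time–data tradeoff

Let $\Delta$ be the right side of (5), and suppose that it meets the size conditions of Theorem 3.1. After $k$ full passes over the data, the error is at most $\sqrt B\,\phi^{k/2}R$. For the same cost, [3, Prop. 4.2] gives a bound proportional to $\sqrt d\,\kappa(A)/k$, where $\kappa(A)$ is the condition number.

The magnitude of the signal no longer affects the required sample size. In the other direction, vectors with a fixed support form a subspace, so Theorem 3.2 applies to sparse recovery with $s$ in place of $\delta$.

## 5 Example: Low-rank matrix recovery

### 5.1 The optimization problem

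Let $f$ be the Schatten 1-norm, and let $X^\natural\in\mathbb R^{d_1\times d_1}$ have rank $r$, with $0<r<d_1$ and $d=d_1^2$. Write $\varsigma_i$ for the singular values of a square standard Gaussian matrix of order $d_1-r$. The corresponding calculation in [16] gives

$$w(\tau)^2\le r(2d_1-r+\tau^2)+\mathbb E\sum_i(\varsigma_i-\tau)_+^2 .$$

For $\tau=2\sqrt{d_1}$, Fact A.1 bounds each expected summand by $\operatorname{Var}(\varsigma_1)\le1$. Therefore $w(\tau)^2\le(6r+1)d_1$.

### 5.2 The time–data tradeoff

For large $d_1$, Theorem 3.1 applies with $\Delta=(6r+1)d_1$. A proximal step takes $O(d_1^3)$ operations, whereas a block product costs at least $rd_1^3/B$. The products thus dominate the running time when $r\gg B$. Matrices supported on $r$ fixed columns form a subspace, so Theorem 3.2 applies with $rd_1$ in place of $\delta$.

---

# Supplementary Material

## A Geometric calculations

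This appendix collects the Gaussian tools and proves the propositions of Section 2.

### A.1 Gaussian tools

**Fact A.1** (Concentration [26, 27]). *A 1-Lipschitz function $F$ of a standard Gaussian vector satisfies $\operatorname{Var}F\le1$ and $\mathbb P\{F\ge\mathbb EF+t\}\le e^{-t^2/2}$. A $T\times T$ standard Gaussian matrix has expected spectral norm at most $2\sqrt T$.*

**Fact A.2** (Sudakov–Fernique [28, Thm. 2.2.3]). *Suppose that two separable Gaussian processes have equal means and satisfy $\mathbb E(X_i-X_j)^2\le\mathbb E(Y_i-Y_j)^2$ for all $i,j$. Then $\mathbb E\sup X_i\le\mathbb E\sup Y_i$.*

**Fact A.3** (Bartlett decomposition [29]). *Apply Gram–Schmidt to an $n\times T$ standard Gaussian matrix, where $T\le n$. The triangular factor has independent entries. Those above the diagonal are standard Gaussian, and the $i$th diagonal entry has the law $\chi_{n-i+1}$.*

**Fact A.4** (Adaptive conditioning; cf. [11, 30]). *Observe finitely many linear functionals of a standard Gaussian vector, each chosen as a measurable function of the earlier observations. Given the observations, the component of the vector orthogonal to these functionals is standard Gaussian on that orthogonal complement.*

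We also need a variant of Chevet's inequality. Its proof is the usual comparison argument.

**Lemma A.5** (Uniform distance bound). *If $G\in\mathbb R^{d\times N}$ is standard Gaussian, then*

$$\mathbb E\max_{\|v\|=1}\operatorname{dist}(Gv,\tau S)\le w(\tau)+\sqrt N .$$

*Proof.* Let $h$ be the support function of $\tau S$, so that $\operatorname{dist}(y,\tau S)=\sup_{\|u\|\le1}\langle u,y\rangle-h(u)$. Let $g\in\mathbb R^d$ and $g'\in\mathbb R^N$ be independent standard Gaussian vectors. For $\|u\|\le1$ with $h(u)<\infty$ and $\|v\|=1$, compare

$$X_{u,v}=\langle u,Gv\rangle-h(u)\qquad\text{and}\qquad Y_{u,v}=\langle u,g\rangle+\langle v,g'\rangle-h(u).$$

The means agree, and

$$\|uv^T-\tilde u\tilde v^T\|_F^2=\|u-\tilde u\|^2+\langle u,\tilde u\rangle\|v-\tilde v\|^2\le\|u-\tilde u\|^2+\|v-\tilde v\|^2 .$$

Fact A.2 gives the result. $\square$

### A.2 Proof of Proposition 2.2

Since $S$ is convex, $F(\tau):=\operatorname{dist}(g,\tau S)$ is convex on $(0,\infty)$. Its mean $w$ is therefore convex and continuous. Fix a compact interval $I\subset(0,\infty)$, and let $w$ attain its minimum $w_0$ over $I$ at $\tau_0$. Define $[\tau_-,\tau_+]:=\{\tau\in I:w(\tau)\le w_0+5\}$, and let $\tau_c$ be the midpoint of this interval.

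The five variables $F(\tau_0)$, $F(\tau_-)$, $F(\tau_+)$, $F(\tau_c)$, and $\min_IF$ are 1-Lipschitz in $g$. By Chebyshev's inequality, all five lie within $2.5$ of their means with probability at least $1-5/6.25>0$. Fix such an outcome.

On $[\tau_-,\tau_+]$, convexity gives

$$F\ge\min\{F(\tau_c),\ 2F(\tau_c)-F(\tau_-),\ 2F(\tau_c)-F(\tau_+)\}\ge w_0-12.5 .$$

If $I$ extends to the right of $\tau_+$, then $w(\tau_+)=w_0+5$. In that case $F(\tau_+)\ge F(\tau_0)$, so $F\ge F(\tau_+)$ to the right of $\tau_+$. The left side is symmetric. Thus $\min_IF\ge w_0-12.5$ on this outcome, and $\mathbb E\min_IF\ge w_0-15$.

As $I$ increases to $(0,\infty)$, the variable $\min_IF$ decreases to the distance from $g$ to the polar of $\mathcal D$. This distance equals $\|\Pi_{\mathcal D}(g)\|$, whose mean is at most $\sqrt\delta$. Hence $\inf w\le\sqrt\delta+15$. $\square$

### A.3 Proof of Proposition 2.5

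The functions

$$F_B(\phi):=\frac1B\sum_{i=1}^B\phi^{i/B}\qquad\text{and}\qquad F_\infty(\phi):=\int_0^1\phi^u\,du=\frac{1-\phi}{\log(1/\phi)}$$

increase continuously and strictly from $0$ to $1$ on $(0,1)$. Comparing the integral with its Riemann sum gives $F_\infty-1/B\le F_B\le F_\infty$. Let $\phi_\infty:=F_\infty^{-1}(1/\alpha)$. It follows that $\phi_B\ge\phi_\infty$ and $\phi_B\to\phi_\infty$.

With $\lambda=1-\phi_\infty$, the equation $F_\infty(\phi_\infty)=1/\alpha$ reads $1-\lambda=e^{-\alpha\lambda}$. This identifies $\phi_\infty$ and shows that $\lambda$ is continuous and strictly increasing. Finally, Jensen's inequality gives $1/\alpha=F_\infty(\phi_\infty)>\phi_\infty^{1/2}$, which is the same as $\alpha\lambda>2\log\alpha$. $\square$

## B Proof of Theorem 3.1

Appendix B.1 extracts independent Gaussian vectors from one epoch. Appendix B.2 derives a rigorous form of (3), and Appendix B.3 joins the epochs.

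Write $e_j:=x^\natural-x_j$, and set

$$t:=\frac{\gamma^{3/2}}{300}\sqrt{\Delta/B}.$$

The hypotheses give $T\le t^2$ and $n\ge\Delta/B\ge9\cdot10^4\,T/\gamma^3$. Consequently $T\le\min\{n_1,n_2,d\}$, and

$$n_1\ge(1-\gamma/8)\,n\ge\frac n{1+\gamma/7},\qquad\frac{n_1}{n_2}\le\frac9\gamma,\qquad\theta:=\frac{5t}{\sqrt{n_2}}\le\frac\gamma{20}. \tag{6}$$

### B.1 A Gaussian decomposition

The next lemma uses the conditioning technique of [11, 30]. Li and Wei [13] give a related decomposition for AMP.

**Lemma B.1** (Structure of an epoch). *Run one epoch from a deterministic point $x_0$. On an enlarged probability space, each block $a$ has matrices $U_a,\bar Q_a,\bar Q'_a$, each with $T$ orthonormal columns, with the following properties.*

1. *Almost surely, for each iteration $j$ on block $a$, there is an $i$ such that $e_j$ lies in the span of the first $i$ columns of $U_a$ and the updated matrices $Q_a,Q_a'$ are the first $i$ columns of $\bar Q_a,\bar Q_a'$.*
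2. *We have*
$$C_aU_a=\bar Q_a'M_a\qquad\text{and}\qquad W_a^T\bar Q_a=\sqrt{n_1}\,U_a+G_a+U_aE_a .$$
*Here $M_a$ is upper triangular and almost surely invertible, and $G:=[G_1\ \cdots\ G_B]\in\mathbb R^{d\times BT}$ is standard Gaussian.*
3. *For each $a$, the bounds $\|E_a\|\le5t$ and $\|M_a-\sqrt{n_2}\,\mathbf I\|\le5t$ both hold with probability at least $1-(4T+2)e^{-t^2/2}$.*

*Proof.* We reveal $A$ in steps. A step selects a block $a$, which already has orthonormal vectors $u_1,\dots,u_{i-1}$, and a unit vector $u_i$ orthogonal to them. It first reveals $W_au_i$ and $C_au_i$. Let $q_i$ and $q_i'$ be the new Gram–Schmidt vectors of the sequences $(W_au_l)_{l\le i}$ and $(C_au_l)_{l\le i}$. The step then reveals $W_a^Tq_i$.

Run the epoch. Whenever $e_j$ lies outside the span of the current block's vectors $u_l$, take a step in which $u_i$ is the normalized component of $e_j$ orthogonal to that span. The algorithm appends $q_i$ and $q_i'$ at exactly these iterations. The vectors $r$, $r'$, and $W_a^Tz_j$ are then linear combinations of revealed vectors. Hence the next iterate, and the choice of the next step, depend only on revealed data. When the epoch ends, take further steps by a fixed measurable rule until each block has had $T$ of them. Collect the vectors $u_i,q_i,q_i'$ as the columns of $U_a,\bar Q_a,\bar Q'_a$.

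Consider step $i$ of block $a$, and condition on all earlier steps. Fact A.4 gives three conclusions.

- The vector $C_au_i$ is standard Gaussian.
- The component of $W_au_i$ orthogonal to $q_1,\dots,q_{i-1}$ is standard Gaussian on that complement. Its length $\chi^{(i)}$ has the law $\chi_{n_1-i+1}$.
- Given these two vectors as well, the component $\tilde g_i$ of $W_a^Tq_i$ orthogonal to $u_1,\dots,u_i$ is standard Gaussian on that complement.

In particular, $q_i$ and $q_i'$ are almost surely well defined, which proves Property 1.

The inner product $\langle u_l,W_a^Tq_i\rangle$ is zero for $l<i$ and equals $\chi^{(i)}$ for $l=i$. Draw auxiliary independent standard Gaussians $\Gamma_{li}$ for $l\le i$, and put $g_i:=\tilde g_i+\sum_{l\le i}\Gamma_{li}u_l$. Given the past, $g_i$ is standard Gaussian on $\mathbb R^d$, and

$$W_a^Tq_i=\chi^{(i)}u_i+g_i-\sum_{l\le i}\Gamma_{li}u_l .$$

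This is the second identity in Property 2, with $G_a=[g_1\cdots g_T]$ and $E_a=\operatorname{diag}(\chi^{(i)}-\sqrt{n_1})-\Gamma$.

All $BT$ columns of $G$ are drawn, in a predictable order, and each is standard Gaussian given the past. To check independence, assign a fixed vector $v$ to each column $g$. The product of $\exp(\mathrm i\langle v,g\rangle+\|v\|^2/2)$ over the columns drawn so far is a martingale, so $G$ has the standard Gaussian characteristic function. The same argument shows that $C_aU_a$ is standard Gaussian. Let $M_a$ be its triangular factor.

It remains to prove Property 3. By Fact A.3, each of $E_a$ and $M_a-\sqrt{n_2}\,\mathbf I$ is the sum of a triangular Gaussian matrix and a diagonal matrix. The triangular part is a conditional expectation of a full Gaussian matrix, so its expected norm is at most $2\sqrt T$. Its norm therefore exceeds $3t$ with probability at most $e^{-t^2/2}$.

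Each diagonal entry has the law $\chi_\nu-\sqrt{n'}$, where $n'\in\{n_1,n_2\}$ and $n'-T<\nu\le n'$. Since $\sqrt{\nu-1}\le\mathbb E\chi_\nu\le\sqrt\nu$, its mean has magnitude at most $\sqrt T$. Its magnitude therefore exceeds $2t$ with probability at most $2e^{-t^2/2}$. A union bound finishes the proof. $\square$

### B.2 Contraction within an epoch

Put $\psi:=\big(\phi/(1+\gamma/3)\big)^{1/B}$.

**Lemma B.2** (One epoch). *Run one epoch from a deterministic point $x_0$. With probability at least $1-(B(4T+2)+1)e^{-t^2/2}$, the method halts only at $x^\natural$, and*

$$\|e_j\|^2\le B\psi^j\|e_0\|^2\qquad\text{for }1\le j\le BT .$$

*Proof.* The maximum in Lemma A.5 is a 1-Lipschitz function of $G$. With the stated probability, Property 3 of Lemma B.1 holds for every block, and

$$\max_{\|v\|=1}\operatorname{dist}(Gv,\tau S)\le w(\tau)+\sqrt{BT}+t\le\sqrt\Delta+2\sqrt B\,t. \tag{7}$$

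We work on this event. Since $M_a$ is invertible, the method halts exactly when $e_j=0$. It suffices to treat the iterations before that happens.

*One block.* For an iteration $i$ on block $a$, write $e_i=U_ac_i$ and $\hat c_i:=M_ac_i/\sqrt{n_2}$. Then $\|\hat c_i-c_i\|\le\theta\|c_i\|$. Since $M_a$ is upper triangular, $\hat c_i$ involves only columns that the algorithm has already formed. Therefore

$$z_i=\frac{\bar Q_a\hat c_i}{\sqrt{n_1}}\qquad\text{and}\qquad p_i=\frac{n_1}{\|\hat c_i\|^2}\ge\frac{n_1}{(1+\theta)^2\|e_i\|^2}. \tag{8}$$

Property 2 gives $y_i-x^\natural=U_a(\hat c_i-c_i)+(G_a+U_aE_a)\hat c_i/\sqrt{n_1}$. Multiply by $\sqrt{p_i}$ and use (6) to obtain

$$\sqrt{p_i}\,(y_i-x^\natural)=G_a\frac{\hat c_i}{\|\hat c_i\|}+h_i,\qquad\|h_i\|\le5t+\frac{\sqrt{n_1}\,\theta}{1-\theta}\le\frac{21t}{\sqrt\gamma}.$$

*Averaging the blocks.* The indices in $I_j$ use distinct blocks, and the numbers $\sqrt{p_i/P_j}$ form a unit vector. It follows that

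$$P_j^{-1}\sum_{i\in I_j}p_iy_i=x^\natural+P_j^{-1/2}(Gv+h),\qquad\|v\|=1,\quad\|h\|\le21t\sqrt{B/\gamma}.$$

The vector $v$ depends on $G$, but (7) holds for every unit vector. Since $1/\mu_j=\tau P_j^{-1/2}$, Fact 2.3 yields

$$\|e_{j+1}\|\le P_j^{-1/2}\left(\sqrt\Delta+23t\sqrt{B/\gamma}\right)\le(1+0.08\gamma)\sqrt{\Delta/P_j}.$$

We have $(1+\gamma/7)(1+\gamma/20)^2(1+0.08\gamma)^2\le1+\gamma/2$ on $[0,1]$, because the left side is convex and the inequality holds at both endpoints. Combining the last display with (6) and (8) gives

$$\|e_{j+1}\|^{-2}\ge\frac n{(1+\gamma/2)\Delta}\sum_{i\in I_j}\|e_i\|^{-2}. \tag{9}$$

*Solving the recurrence.* Let $Z:=\sum_{i=1}^B\psi^i$. The definition of $\phi$ and the inequality $(1+\gamma/2)(1+\gamma/3)\le1+\gamma$ give

$$Z\ge\frac1{1+\gamma/3}\sum_{i=1}^B\phi^{i/B}=\frac{(1+\gamma)\Delta}{(1+\gamma/3)\,n}\ge\frac{(1+\gamma/2)\Delta}n .$$

Thus $\omega_j:=\|e_0\|^2/\|e_j\|^2$ satisfies $\omega_0=1$ and $\omega_{j+1}\ge Z^{-1}\sum_{i\in I_j}\omega_i$.

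We claim that $\omega_j\ge\psi^{1-j}/Z$ for $j\ge1$. For $j\le B$, the recurrence gives $\omega_j\ge Z^{-1}(1+Z^{-1})^{j-1}$, and $Z\le\psi/(1-\psi)$ implies $1+Z^{-1}\ge1/\psi$. For $j>B$, induction gives $\omega_j\ge Z^{-2}\sum_{i=1}^B\psi^{1-j+i}=\psi^{1-j}/Z$. The lemma follows because $Z\le B\psi$. $\square$

### B.3 Joining the epochs

Let $R_\ell:=\phi^{\ell T/2}R$. Call epoch $\ell$ *good* if it halts only at $x^\natural$ and $\|e_j\|^2\le B\psi^jR_\ell^2$ for $1\le j\le BT$. Epochs after a halt at $x^\natural$ count as good. Since $\psi\le\phi^{1/B}$, the iterates of a good epoch satisfy the bound in the theorem.

For $\ell\ge1$, let $\mathcal B_\ell(A)$ be the set of $\xi\in\mathbb R^d$ for which the epoch started at $\operatorname{prox}_{\tau\sigma_\ell f}(x^\natural+\sigma_\ell\xi)$ is not good. Let $\pi_\ell(A)$ be its standard Gaussian measure.

Suppose first that $\xi$ is standard Gaussian and independent of $A$. By Facts 2.3 and A.1, the starting error is at most $\sigma_\ell(w(\tau)+t)\le R_\ell$, except with probability $e^{-t^2/2}$. Applying Lemma B.2 conditionally on $\xi$ gives

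$$\mathbb E\,\pi_\ell(A)\le4B(T+1)e^{-t^2/2}. \tag{10}$$

The same bound applies to the failure probability of epoch $0$.

The actual start of epoch $\ell$ corresponds to $\xi=\xi_\ell+h$, where $h:=(\widehat x-x^\natural)/\sigma_\ell$ is determined by $A$ and the earlier perturbations. If epoch $\ell-1$ is good, then $1+\gamma/3\ge e^{\gamma/4}$ and the choice of $T$ give

$$\|h\|^2\le4B\Delta(1+\gamma/3)^{-T}\le4B\Delta\left(\frac\gamma{120B}\right)^3\le\frac{t^2}4 .$$

Condition on $A$ and the earlier perturbations. The Gaussian shift formula and the Cauchy–Schwarz inequality yield

$$\mathbb P\{\xi_\ell+h\in\mathcal B_\ell(A)\}=\mathbb E_\xi\left[\mathbf 1_{\mathcal B_\ell(A)}(\xi)\,e^{\langle h,\xi\rangle-\|h\|^2/2}\right]\le e^{\|h\|^2/2}\sqrt{\pi_\ell(A)}.$$

Take expectations, and use Jensen's inequality with (10). The probability that epoch $\ell$ is the first one to fail is at most

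$$e^{t^2/8}\cdot2\sqrt{B(T+1)}\,e^{-t^2/4}\le BT\,e^{-t^2/8}.$$

The first $K$ iterations occupy $\lceil K/(BT)\rceil$ epochs, and $t^2/8\ge10^{-6}\gamma^3\Delta/B$. Summing over these epochs proves Theorem 3.1. $\square$

## C The lower bound and the tradeoff

### C.1 Proof of Theorem 3.2

We construct a potential function showing that every method obeys an upper bound of the form (3).

*Reductions.* The restriction of $A$ to $L^\perp$ is independent of the signal and of the restriction to $L$. We treat it as part of the method's randomness and condition on that randomness. Projecting the output onto $L$ cannot increase the error. We may therefore assume that the method is deterministic and that $A$ acts on $L=\mathbb R^\delta$.

By adding zero queries, we may also assume that the method makes exactly $k$ forward and $k'$ adjoint products. Write $N:=k+k'$, $D:=\delta-N-3$, and $x:=x^\natural$. The *transcript* consists of $b$ and the answers received so far.

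*The potential.* We track a subspace $X\subset\mathbb R^\delta$, initially the whole space. For each block we track subspaces $V_a\subset\mathbb R^\delta$ and $Y_a\subset\mathbb R^n$, initially zero. They change through three kinds of move.

- When the method *announces* a forward query $v$, replace $X$ by $X\cap v^\perp$.
- When that query is *answered* by $A_av$, add $v$ to $V_a$.
- When the method makes an *adjoint* query $z$ on block $a$, add $z$ to $Y_a$ and replace $X$ by $X\cap(A_a^Tz)^\perp$.

We count the output as a $(k+1)$st announcement. At all times, $V_a$ and $A_a^TY_a$ are orthogonal to $X$. There are $N+1$ announcements and adjoint moves in total, and $p:=\dim X$ satisfies $p-3\ge D$ before each one. Define

$$\nu:=\frac{\Pi_Xx}{\|\Pi_Xx\|^2},\qquad\nu_a:=\frac{\Pi_{V_a^\perp}x}{\|\Pi_{V_a^\perp}x\|^2},\qquad r_a:=\Pi_{Y_a^\perp}A_a\nu_a .$$

Put $\omega:=\|\nu\|^2$ and $\omega_a:=\|\nu_a\|^2$. These numbers never decrease, and $1\le\omega_a\le\omega$. The potential is

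$$\Psi:=D\omega+\sum_{a=1}^B\left(\|r_a\|^2-n\omega_a\right).$$

Initially $\omega=\omega_a=1$ and $r_a=A_ax$, so $\mathbb E\Psi=D$.

*Three observations.*

(i) Given the transcript, the law of $(A,x)$ is invariant under $(A,x)\mapsto(AO^T,Ox)$ for each orthogonal $O$ that fixes $X^\perp$ pointwise. This follows by induction. The map preserves the initial law and the vector $b$. An announcement passes to a subgroup, and that subgroup preserves the answer $A_av$. An adjoint answer transforms as $A_a^Tz\mapsto OA_a^Tz$, so conditioning on it leaves invariance under its stabilizer. In particular, given the transcript and $\omega$, the direction of $\Pi_Xx$ is uniform in $X$.

(ii) Given the transcript and $x$, the vector $r_a$ is determined, because $\nu_a\in V_a+\mathbb Rx$. By Fact A.4, the restriction of $\Pi_{Y_a^\perp}A_a$ to $(V_a+\mathbb Rx)^\perp$ is then a standard Gaussian map into $Y_a^\perp$.

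(iii) Suppose that $\tilde\nu\perp V_a$ and $\langle\tilde\nu,x\rangle=1$. Then $\tilde\nu-\nu_a$ is orthogonal to $V_a+\mathbb Rx$, and hence to $\nu_a$. Thus $\|\tilde\nu-\nu_a\|^2=\|\tilde\nu\|^2-\omega_a$.

We now bound the conditional mean increase of $\Psi$ in each move. A prime denotes a value after the move.

*Announcement.* Only $\omega$ can change. If $X$ shrinks, (i) shows that $\omega'/\omega$ has the law of $1+\chi_1^2/\chi_{p-1}^2$, with independent numerator and denominator. Its mean is $1+1/(p-3)$. So $\Psi$ increases by at most $\omega$ on average.

*Answer.* Only the term of block $a$ changes, and $r_a'=r_a+\Pi_{Y_a^\perp}A_a(\nu_a'-\nu_a)$. By (ii) and (iii), the increment is a centered Gaussian vector with mean squared norm at most $n(\omega_a'-\omega_a)$. So $\Psi$ does not increase on average.

*Adjoint move.* Nothing changes if $z\in Y_a$. Otherwise we may take $z$ to be a unit vector orthogonal to $Y_a$. Then $\|r_a\|^2$ decreases by $\langle z,r_a\rangle^2$.

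Let $u:=A_a^Tz$, and let $g$ be the projection of $u$ onto $X\cap x^\perp$. The new length $\|\Pi_{X'}x\|$ equals $\|\Pi_Xx\|$ times the sine of the angle between $\Pi_Xx$ and $\Pi_Xu$. Equivalently,

$$\omega'=\omega+\frac{\langle u,\nu\rangle^2}{\|g\|^2},\qquad\text{where}\quad\langle u,\nu\rangle=\langle z,r_a\rangle+\langle u,\nu-\nu_a\rangle .$$

The subspace $X\cap x^\perp$ and the vector $\nu-\nu_a$ are orthogonal to each other, and both lie in $(V_a+\mathbb Rx)^\perp$. By (ii) and (iii), the variables $\|g\|^2$ and $\langle u,\nu-\nu_a\rangle$ are conditionally independent, with laws $\chi^2_{p-1}$ and $\mathrm N(0,\omega-\omega_a)$. The mean increase of $D\omega$ is therefore at most $\langle z,r_a\rangle^2+\omega$. The first term cancels the decrease in $\|r_a\|^2$, so $\Psi$ increases by at most $\omega$ on average.

These computations also show, by induction on the moves, that every term of $\Psi$ is integrable.

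*The recurrence.* Let $\Omega_j$ be the value of $\omega$ just after the $j$th announcement, and put $\Omega_j:=1$ for $j\le0$. The transcript before a move determines its type and whether it occurs by the $j$th announcement. We may thus sum the three bounds up to that moment. Since $\omega$ never decreases,

$$\mathbb E\Psi\le D+(N+1)\,\mathbb E\Omega_j .$$

At the same moment, $\omega_a\le\Omega_i$ if the latest forward query answered on block $a$ was the $i$th one overall. If there was none, then $\omega_a=1$. These indices are distinct and smaller than $j$. Whatever order the method chose, it follows that $\sum_a\omega_a\le\sum_{i=1}^B\Omega_{j-i}$.

Drop the terms $\|r_a\|^2$ from $\Psi$, and note that $D-(N+1)=\delta'$. We obtain

$$\delta'\,\mathbb E\Omega_j\le D+n\sum_{i=1}^B\mathbb E\Omega_{j-i}\qquad\text{for }1\le j\le k+1. \tag{11}$$

Let $c:=D/(m-\delta')$ and $\varphi:=\phi_B(m/\delta')$. The numbers $\beta_j:=\mathbb E\Omega_j+c$ satisfy $\beta_j\le(n/\delta')\sum_{i=1}^B\beta_{j-i}$, while $(n/\delta')\sum_{i=1}^B\varphi^{i/B}=1$. Induction from the initial values $\beta_{1-B}=\dots=\beta_0=1+c$ gives

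$$\beta_j\le(1+c)\,\varphi^{-(j+B-1)/B},\qquad\text{where}\quad1+c=\frac{m+N+1}{m-\delta+2N+4}\le\frac m{m-\delta}.$$

After the final announcement, $\widehat x\perp X$, so $\|\widehat x-x\|^2\ge1/\Omega_{k+1}$. Markov's inequality for $\Omega_{k+1}$ completes the proof. $\square$

### C.2 Proof of Corollary 3.3

For Part 1, fix $B$ and $\gamma\in(0,1]$ with $1+\gamma<\alpha$. Discard fewer than $B$ rows so that $B$ divides $m$. Take $\tau$ from Proposition 2.2 and $\Delta=(\sqrt\delta+16)^2$. The hypotheses of Theorem 3.1 hold for large $\delta$, and

$$K=\left\lceil\frac{B\log(B/\epsilon^2)}{\log(1/\phi)}\right\rceil$$

iterations suffice. The failure probability tends to zero because $\log K=o(\delta)$. The cost is

$$Knd=(1+o(1))\,\frac{2\alpha\,\delta d\log(1/\epsilon)}{\log\big(1/\phi_B(\alpha/(1+\gamma))\big)}.$$

By Proposition 2.5, the denominator approaches $\alpha\lambda(\alpha)$ when we take $\gamma$ small and then $B$ large.

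For Part 2, we have $m/\delta'\to\alpha$. Proposition 2.5 gives $\log(1/\phi_B(m/\delta'))\le\alpha\lambda(\alpha)+o(1)$, uniformly in $B$. Theorem 3.2 then forces

$$\frac kB\ge\frac{2\log(1/\epsilon)-O(1)}{\alpha\lambda(\alpha)+o(1)}-1 .$$

Multiplying by $md=(\alpha+o(1))\,\delta d$ gives $knd\ge(1-o(1))\,\mathrm{Cost}^\star$. $\square$
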